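# The Cost of Sperner's Lemma in Fair Division

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vakarova [2026] uses Sperner's lemma to find envy-free and weakly Pareto efficient allocations when utilities are concave and the feasible set is compact, convex, and permutation invariant. I study how far her results can be improved. First, weak efficiency cannot be replaced by Pareto efficiency, even for three agents with linear utilities. Second, I determine the query complexity of approximation, up to logarithmic factors, for every fixed number $n\ge3$ of agents and all small enough tolerances. Utilities are known and normalized to $[0,1]$, and a query solves one concave program over the feasible set. Weak $\varepsilon$-efficiency takes $\varepsilon^{-(n-2)/2}$ queries, whether envy must be zero or may be a small constant. Pareto efficiency up to $\varepsilon$, with envy at most $\eta>0$, takes $\varepsilon^{-(n-2)/2}\eta^{-(n-3)/2}$ queries. The lower bounds hold for randomized algorithms and linear utilities. Third, for polytopes given by polynomial-time separation algorithms, the first problem is PPAD-hard with three agents when $\varepsilon$ is written in binary.

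## 1. Introduction

A planner who divides scarce resources would like the outcome to be both fair and efficient. Vakarova [2026] shows that this takes little structure. If the feasible set is compact, convex, and symmetric across agents, and utilities are continuous and concave, then some allocation is envy-free and weakly Pareto efficient. Her proof labels each vector of Pareto weights with an agent who is envy-free at the corresponding optimum, and applies Sperner's lemma. On a finite grid, the argument achieves both properties up to $\varepsilon$ by solving $O(\varepsilon^{-2(n-1)})$ concave programs, for fixed $n$, Lipschitz constant, and radius.

Two features of these results could be artifacts of the method. One is the grid search, whose cost is a power of $1/\varepsilon$ that grows with $n$. The other is the weak notion of efficiency, which arises because the weights may lie on the boundary of the simplex. This paper examines both.

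The first result is an economy with three expected-utility agents that satisfies her assumptions and has no envy-free, Pareto efficient allocation.

The second and main result counts the concave programs over the feasible set that an algorithm must solve. Fix $n\ge3$, and let utilities be known and normalized. For small tolerances, the following numbers are necessary and sufficient up to logarithmic factors.

| Envy | Efficiency | Concave programs |
|---|---|---|
| anything from $0$ to a small constant | weak, up to $\varepsilon$ | $\varepsilon^{-(n-2)/2}$ |
| at most $\eta>0$ | Pareto, up to $\varepsilon$ | $\varepsilon^{-(n-2)/2}\,\eta^{-(n-3)/2}$ |

The exponent $2(n-1)$ can therefore be reduced to $(n-2)/2$, and no further. Under weak efficiency, removing all envy is essentially free. Under Pareto efficiency it has a price, which becomes polynomial in $1/\eta$ at four agents. When $\eta=\varepsilon$, the exponent is $n-5/2$. The upper bounds count programs only, and not the computation between them.

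The third result concerns running time. For linear utilities and fixed $n$, Vakarova's algorithm is polynomial in $1/\varepsilon$. Unless PPAD problems can be solved in polynomial time, no algorithm under her assumptions is polynomial in $\log(1/\varepsilon)$, even for three agents.

All the negative results use allocations that consist of one **prize** and $n-1$ identical ordinary bundles. Envy-freeness requires that everyone sometimes receive the prize. Efficiency requires that it go to the agent named by a labeling of the Pareto weights. Together they force all labels to appear near one point, as in Sperner's lemma.

The paper has three parts. Part I gives the counterexample. Part II states the computational results and proves the lower bounds. Part III gives the matching algorithm. Two technical lemmas are proved in the appendices.

## 2. Literature Review

### 2.1 Existence

Hylland and Zeckhauser [1979] obtain envy-free and Pareto efficient lotteries in the assignment problem. Cole and Tao [2021] extend this to finite permutation-invariant sets of deterministic allocations. Building on Varian [1974] and Echenique et al. [2021], Vakarova [2026] passes from finite to compact sets and obtains weak efficiency. I show that this weakening is necessary. Becker et al. [2026] also have a three-agent counterexample, but it relies on intransitive preferences.

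### 2.2 Algorithms

Tröbst and Vazirani [2025] prove PPAD-hardness when the number of agents grows. For a fixed number of agents, Caragiannis et al. [2024] compute an exact solution in polynomial time from an explicit list of the deterministic allocations. Theorem 4.2 shows that a separation algorithm cannot replace the list. Caragiannis et al. [2022] prove an $\Omega(1/\varepsilon)$ bound in a different model, where nonlinear valuations must be elicited. I know of no earlier bound of the present kind for fixed $n$ and known utilities.

The closest analogues concern connected cake cutting, where efficiency is not required. Deng et al. [2012] give tight query bounds for general preferences, and Mackenzie and Suzuki [2026] give polynomial lower bounds for seven additive agents.

### 2.3 Techniques

Query lower bounds for fixed points go back to Hirsch et al. [1989]. I use the randomized bound of Chen and Teng [2007] and the hardness theorem of Chen and Deng [2009]. The algorithm borrows bisection by boundary parity from Chen and Deng [2008]. That a mesh of $\sqrt\varepsilon$ can give an error of $\varepsilon$ is familiar from the approximation of convex bodies [Dudley, 1974]. Prices defined by longest paths in an envy graph appear in Aragones [1995] and Halpern and Shah [2019]. Braverman [2021] adjusts welfare weights against assignment prices to obtain pseudomarket equilibria.

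# Part I. Existence

## 3. Nonexistence theorem

**Feasible allocations.** The agents are $N=\{1,\dots,n\}$. An allocation $a=(a_1,\dots,a_n)$ lists $n$ bundles in $\mathbb R^d$. The feasible set $A$ is nonempty, compact, and convex. It is also **permutation invariant**: reordering the bundles preserves feasibility.

**Preferences.** Agent $i$ has a concave utility function $U_i:\mathbb R^d\to\mathbb R$.

**Definitions.** Let $\varepsilon,\eta\ge0$. An allocation $a\in A$ is

- **$\eta$-envy-free** if $U_i(a_j)\le U_i(a_i)+\eta$ for all $i,j$;
- **weakly $\varepsilon$-efficient** if no feasible allocation raises every agent's utility by more than $\varepsilon$;
- **$\varepsilon$-Pareto efficient** if no feasible allocation raises some agent's utility by more than $\varepsilon$ while lowering nobody's.

The first two notions are those of Vakarova [2026, Section 9.2]. I omit a tolerance when it is zero. I write $e_i$ for the unit vectors, $\mathbf 1$ for their sum, and $\Delta$ for the unit simplex in $\mathbb R^n$.

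**Theorem 3.1.** *There is a compact, permutation-invariant set $Z\subset(\mathbb R^3)^3$ such that, for $A=\operatorname{co}Z$ and $U_i(b)=b_i$, no feasible allocation is both envy-free and Pareto efficient.*

Since utilities are linear, the same holds for lotteries over $Z$.

*Proof.* Take a vector $v\in\mathbb R^3$, an **owner** $c\in N$, and a number $\gamma\ge0$. The triple $(v,c,\gamma)$ defines a prize $v+\gamma(\mathbf 1-e_c)$ and an ordinary bundle $v-e_c$. One agent, the **holder**, receives the prize, and the other two receive the ordinary bundle. The utility vector is $v$ if the holder is the owner. It is $v+\gamma e_i-e_c$ if the holder is $i\ne c$.

Let $x^\circ=(\tfrac12,\tfrac12,0)$, and cover $\Delta$ by the closed sets
$$C_1=\{x_3\le(x_1-x_2)^2,\ x_1\ge x_2\},\quad C_2=\{x_3\le(x_1-x_2)^2,\ x_2\ge x_1\},\quad C_3=\{x_3\ge(x_1-x_2)^2\}.$$
Then $C_1\cap C_2=\{x^\circ\}$. Moreover, $x_c>0$ for $x\in C_c$, unless $c=3$ and $x=x^\circ$.

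Let $v(x)=2x-\|x\|^2\mathbf 1$ be the quadratic scoring rule. The set $Z$ consists of the allocations, with every possible holder, defined by

- the **regular** triples $(v(x),c,x_c^2/4)$, for $c\in N$ and $x\in C_c$;
- the **special** triple $(v(x^\circ)+e_3/4,\ 1,\ 1/16)$.

This set is compact and permutation invariant.

Let $a$ be Pareto efficient. It maximizes $\sum_i\lambda_iU_i$ for some $\lambda\in\Delta$, so it is a finite mixture of points of $Z$ that do the same. Define the *surplus* of a point as its weighted welfare minus $\|\lambda\|^2$.

A regular point held by its owner has surplus $-\|x-\lambda\|^2$, so the maximal surplus is nonnegative. A regular point held by someone else has surplus at most
$$-(x_c-\lambda_c)^2-\lambda_c+x_c^2/4\le-x_c^2/4 .$$
If $x_c=0$, its surplus is exactly $-\|x^\circ-\lambda\|^2-\lambda_3$. The special point held by agent 1 has surplus $\lambda_3/4-\|x^\circ-\lambda\|^2$. With any other holder, its surplus is at most
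$$\big[-(\lambda_1-\tfrac12)^2-\lambda_1\big]+\big[\lambda_3/4-\lambda_3^2\big]+\tfrac1{16}\le-\tfrac14+\tfrac1{64}+\tfrac1{16}<0 .$$

Suppose first that $\lambda\ne x^\circ$. Every optimal point is held by its owner and has $\gamma>0$, and the regular ones have $x=\lambda$. If the special point is not optimal, then agent 1 or agent 2 never holds the prize, because $\lambda\notin C_1\cap C_2$. If it is optimal, then $\lambda_3>0$ and
$$(\lambda_1-\lambda_2)^2\le2\|x^\circ-\lambda\|^2\le\lambda_3/2 .$$
Thus $\lambda\notin C_2$, and agent 2 never holds the prize. In both cases some agent always strictly prefers the prize and never receives it. Her envy, summed over the other two agents, is positive.

Now suppose that $\lambda=x^\circ$. All optimal points give agents 1 and 2 the same utilities. Among them, agent 3 strictly prefers the special point held by agent 1. Pareto efficiency forces $a$ to be that point, and there agent 2 envies agent 1. □

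# Part II. Lower Bounds

## 4. Complexity theorems

From now on, $n\ge3$ is fixed, and implicit constants depend only on $n$. The algorithm knows the utilities, which take values in $[0,1]$ on all bundles occurring in $A$. It learns about $A$ through **queries**. In a query, it names any concave function $F:(\mathbb R^d)^n\to\mathbb R$ and receives some maximizer of $F$ over $A$. All other computation is free.

Each of Vakarova's regularized welfare programs is one query. So is Euclidean projection onto $A$, which either confirms feasibility or gives a separating hyperplane. Lower bounds in this model therefore apply to separation oracles as well.

**Theorem 4.1.** *For each $n\ge3$ there is $\varepsilon_n>0$ such that the following holds for $0<\varepsilon\le\varepsilon_n$.*

*(a) Let $0\le\eta\le\varepsilon_n$ and $T=\varepsilon^{-(n-2)/2}$. To find an $\eta$-envy-free, weakly $\varepsilon$-efficient allocation, $\Omega(T/\log\frac1\varepsilon)$ queries are necessary and $O(T)$ suffice.*

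*(b) Let $0<\eta\le\varepsilon_n$ and $T=\varepsilon^{-(n-2)/2}\eta^{-(n-3)/2}$. To find an $\eta$-envy-free, $\varepsilon$-Pareto efficient allocation, $\Omega(T/\log\frac1{\varepsilon\eta})$ queries are necessary and $O(T\log\frac1\eta)$ suffice.*

*For $n=3$, the upper bounds carry an extra factor of $\log\frac1\varepsilon$ in (a) and $\log\frac1{\varepsilon\eta}$ in (b). The upper bounds are deterministic and independent of $d$. The lower bounds hold for randomized algorithms with success probability $2/3$, even when $U_i(b)=b_i$ and $A$ is a polytope in $([0,1]^n)^n$.*

**Theorem 4.2.** *Let $U_i(b)=b_i$. Let $A\subseteq([0,1]^n)^n$ be a permutation-invariant rational polytope, given by a polynomial-time strong separation algorithm and a unary bound on the bit length of its vertices. There is a constant $\varepsilon_*>0$ for which the following problems are PPAD-hard:*

*(a) for $n=3$ and $\varepsilon$ given in binary, finding an $\varepsilon_*$-envy-free, weakly $\varepsilon$-efficient allocation;*

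*(b) for $n=4$, finding an envy-free, $\varepsilon_*$-Pareto efficient allocation.*

## 5. Outline of the Argument

I start from a hidden Sperner labeling and place its grid on a paraboloid in utility space. The label of a grid point names the owner of the prize there. A nearly envy-free mixture gives each agent the prize with constant probability. A nearly efficient mixture puts most of its weight on owner-held points within $O(\sqrt\varepsilon)$ of each other. A solution therefore exhibits all $n$ labels in one neighborhood of a grid with about $\varepsilon^{-1/2}$ points per side.

For Pareto efficiency, I make agent 1 cheap to please: one unit of her utility costs the others about $\eta$. Waste of order $\varepsilon\eta$ can then be converted into a gain of $\varepsilon$ for her. This refines the grid to about $(\varepsilon\eta)^{-1/2}$ points in every direction except hers.

One obstacle remains. A query optimizes over all of $A$, so it could search for a label far from where the algorithm has looked. I prevent this with **decoys**. Every ownership is made available at every hidden grid point, for a small fee. The fee is large enough that efficient mixtures rarely use decoys, and small enough that a nearby decoy beats a distant true label.

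## 6. Ingredients of the Lower Bound

### 6.1 Proper labelings of a box

Write $[m]=\{1,\dots,m\}$. Let $B=[m_1]\times\dots\times[m_{n-1}]$, where
$$8\le m_1\le m_2=\dots=m_{n-1}=m .$$
A labeling $g:B\to N$ is **proper** if, for every $k<n$, it satisfies $g(r)\ne k$ when $r_k=1$, and $g(r)\ne n$ when $r_k=m_k$. A **completely labeled set** consists of $n$ points with distinct labels and pairwise sup-distance at most one.

**Lemma 6.1.** *For all sufficiently large $m_1$, every randomized algorithm that finds a completely labeled set reads $\Omega(m_1m^{n-3})$ labels in expectation on some proper labeling.*

Appendix A derives this from the bound of Chen and Teng [2007] for cubes.

### 6.2 The economy of a labeling

Fix a proper labeling $g$. Set
$$\rho=\Big(\frac{m_1}m\Big)^2,\qquad\theta=\frac1{(100nm)^2},\qquad\gamma=\frac\rho{4400},\qquad\kappa=120n^2\theta .$$
Since $m_1\ge8$, we have $\kappa\le\gamma$. Let $w_1=\rho$ and $w_2=\dots=w_n=1$. For $k<n$, let $h_k=1/(100nm_k)$, so that $w_kh_k^2=\theta$.

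Define the grid and its **core** by
$$X=\{x\in\mathbb R^n:\ x_n=1,\ x_k\in[0,10]\cap h_k\mathbb Z\text{ for }k<n\},$$
$$X^\circ=\{x\in X:\ \tfrac34\le x_k<\tfrac54\text{ for all }k\}.$$
Let $r(x)_k=1+\lfloor2m_k(x_k-\frac34)\rfloor$ for $k<n$. On the core, define $\ell(x)=g(r(x))$. Outside the core, round each coordinate of $x$ to the nearest multiple of $\frac12$, with ties rounded up. Let $\ell(x)$ be the last index at which the rounded vector is largest.

**Lemma 6.2.** *Let $x^1,\dots,x^n\in X$ satisfy $\ell(x^i)=i$ and $|x^i_k-x^j_k|<1/(2m_k)$ for all $i,j$ and all $k<n$. Then these points lie in the core, and $\{r(x^i):i\in N\}$ is completely labeled.*

*Proof.* Suppose some point has $k$th coordinate below $\frac34$. Then $x^k_k<\frac34+1/(2m_k)$. If $x^k$ is in the core, then $r(x^k)_k=1$. Otherwise, $x^k_k$ rounds to at most $1=x^k_n$. Both contradict $\ell(x^k)=k$, so all coordinates are at least $\frac34$.

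It follows that $x^n$ is in the core, since otherwise one of its coordinates rounds above $1$. Properness gives $x^n_k<\frac54-1/(2m_k)$ for every $k<n$. Hence all the points are in the core. Their images under $r$ differ by at most one in each coordinate. □

For $x\in X$, let
$$v(x)=\Big(w_1x_1,\ \dots,\ w_{n-1}x_{n-1},\ -\tfrac12\sum_{k<n}w_kx_k^2\Big).$$
A **generator** $(x,c,f,i)$ has a location $x$, an owner $c$, a fee $f$, and a holder $i$. It is the allocation in which every agent except $i$ receives
$$o=v(x)-5\gamma e_c-fe_n,$$
while $i$ receives the prize $o+\gamma\mathbf 1+4\gamma e_c$. The feasible set $A_g$ is the convex hull of

- the **true** generators $(x,\ell(x),0,i)$, for $x\in X$ and $i\in N$;
- the **decoys** $(x,c,\kappa,i)$, for $x\in X^\circ$ and $c,i\in N$.

Permuting bundles changes only the holder, so $A_g$ is permutation invariant. Every generator satisfies
$$x_c\ge\tfrac35\max_kx_k, \tag{1}$$
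because $x_c$ and $\max_kx_k$ round to the same number, which is at least $1$.

Utilities are $U_i(b)=b_i/w_i$. I normalize them in Section 7. Let $\delta(a)$ be the vector whose $i$th entry is the $i$th coordinate of $a_i$. At a generator,
$$\delta=v(x)-fe_n+\mathbb 1[i\ne c]\,\gamma\,(e_i-5e_c). \tag{2}$$

### 6.3 A converse to the Lucky Lemma

Vakarova's Lucky Lemma turns an economy into a proper labeling. The next lemma shows that a solution of the economy $A_g$ locates a completely labeled set of $g$.

**Lemma 6.3.** *Let $a\in A_g$ be $\frac\gamma{2n}$-envy-free. Suppose that no $b\in A_g$ has $\delta_i(b)>\delta_i(a)+\theta$ for all $i$. Then some completely labeled set lies within sup-distance one of $r\big(U_1(a_1),\dots,U_n(a_n)\big)$.*

*Proof.* Write $a$ as the expectation of a random generator $(x,c,f,i)$. By the minimax theorem, there is $\lambda\in\Delta$ with
$$\lambda\cdot\delta(b)\le\lambda\cdot\delta(a)+\theta\qquad\text{for all }b\in A_g. \tag{3}$$

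*Step 1: everyone holds the prize often.* Let $q_j$ be the probability that $j$ is the holder. In every coordinate, the prize exceeds the ordinary bundle by $\gamma$ or $5\gamma$. Therefore
$$\frac\gamma2\ \ge\ w_j\sum_{k\ne j}\big(U_j(a_k)-U_j(a_j)\big)\ \ge\ \gamma(1-q_j)-5(n-1)\gamma q_j\ \ge\ \gamma(1-5nq_j).$$
Thus $q_j\ge1/(10n)$.

*Step 2: the weights are comparable.* Let $\lambda_k$ be the largest weight, and suppose that $\lambda_j\le\lambda_k/10$. Pass the prize to $k$ whenever $j$ holds it. This raises $\lambda\cdot\delta$ by at least
$$q_j\gamma(\lambda_k-5\lambda_j)\ge\frac\gamma{20n^2}>\theta,$$
contradicting (3). Hence $\lambda_n>1/(10n)$, and all coordinates of $y=\lambda/\lambda_n$ lie in $(\frac1{10},10)$.

*Step 3: the mixture concentrates.* Let $R(x)=\frac12\sum_{k<n}w_k(x_k-y_k)^2$. By (2), the value of $y\cdot\delta$ at a generator is a constant minus
$$R(x)+f+\mathbb 1[i\ne c]\,\gamma\,(5y_c-y_i). \tag{4}$$
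Expression (4) is at most $n\theta$ at the owner-held true generator nearest to $y$. By (3), its expectation is at most $n\theta+\theta/\lambda_n\le11n\theta$.

If $\|x-y\|_\infty\le\frac1{10}$, then (1) and $\max_kx_k\ge1$ give $y_c\ge\frac12\max_kx_k$ and $y_i\le\frac{11}{10}\max_kx_k$. In this case $5y_c-y_i\ge1$. Otherwise $R(x)/2\ge\rho/400=11\gamma$, while $5y_c-y_i\ge-10$. In both cases, (4) is at least
$$Y=R(x)/2+f+\gamma\,\mathbb 1[i\ne c].$$
So $\mathbb E\,Y\le11n\theta$, and Markov's inequality gives
$$\Pr(Y\ge\kappa)\le\frac{11}{120n}<\frac1{10n}.$$

By Step 1, each agent $j$ is the holder in some generator with $Y<\kappa$. That generator has no fee, and its owner is $j$ because $\kappa\le\gamma$. Its location $x^j$ therefore has $\ell(x^j)=j$. Also $R(x^j)<2\kappa$, which gives $|x^j_k-y_k|<22nh_k$. Since $1/(2m_k)=50nh_k$, Lemma 6.2 applies.

*Step 4: utilities reveal the location.* Fix $k<n$. The bound on $\mathbb E\,Y$ and (2) give
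$$|\mathbb E\,x_k-y_k|\le\sqrt{44n}\,h_k\le4nh_k,\qquad|U_k(a_k)-\mathbb E\,x_k|\le55nh_k^2\le h_k .$$
Thus $|U_k(a_k)-x^j_k|<27nh_k<1/(2m_k)$ for every $j$. □

### 6.4 What a query reveals

**Lemma 6.4.** *A generator that maximizes a given linear function over $A_g$ can be found by reading $O(1)$ labels. For a rational function, the remaining work is polynomial in its bit length and $\log m$.*

*Proof.* At a generator, the function has the form
$$\sum_{k<n}w_k\Big(\alpha_kx_k-\frac{\alpha_n}2x_k^2\Big)-\alpha_nf+\beta_{c,i}.$$
The decoys and the generators outside the core do not depend on $g$. Group them by owner, holder, and rounded location. There are $O(1)$ groups, and within each the problem separates into one-variable quadratic problems on arithmetic progressions. It remains to consider true generators in the core.

If $\alpha_n\le0$, each of them is matched or beaten by its own decoy. If $\alpha_n>0$, let $\hat x$ maximize the sum over the core. Moving $j$ grid steps from $\hat x$ in any coordinate, within the core, lowers the corresponding term by at least $\alpha_n\theta\,j(j-1)/2$. For $j>16n$, this exceeds $\alpha_n\kappa$, so the decoy at $\hat x$ with the same owner and holder is better. Only $O(1)$ locations remain to be checked. □

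**Lemma 6.5.** *Let $P\subset\mathbb R^D$ be a known finite set, with $D$ fixed and $|P|\ge2$. Let $S\subseteq P$ be nonempty and unknown. Any concave $F:\mathbb R^D\to\mathbb R$ can be maximized over $\operatorname{co}S$ with $O(\log|P|)$ calls to an oracle that returns a point of $S$ maximizing a given linear function.*

The proof is in Appendix B. Over all labelings there are only polynomially many generators in $m$. Hence **one query to $A_g$ can be answered by reading $O(\log m)$ labels.**

## 7. Proofs of the Lower Bounds

All utilities in $A_g$ lie in $[-50n,10n]$. Replace the $i$th coordinate of each bundle $b$ by $(b_i/w_i+50n)/(60n)$, and let agent $i$'s utility be this new coordinate. The feasible set now lies in $([0,1]^n)^n$, and utility differences are divided by $60n$. Suppose that, in the new units,
$$\varepsilon\le\frac1{6\cdot10^5\,n^3m_1^2},\qquad\eta\le\frac\rho{6\cdot10^5\,n^2}. \tag{5}$$
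In the old units, these tolerances are at most $\theta/\rho$ and $\gamma/(2n)$.

An allocation that raises every $\delta_i$ by more than $\theta$ benefits everyone, and benefits agent 1 by more than $\theta/\rho$. So Lemma 6.3 applies to every $\eta$-envy-free, $\varepsilon$-Pareto efficient allocation. When $m=m_1$, we have $\rho=1$, and weak $\varepsilon$-efficiency is enough.

*Proof of the lower bounds in Theorem 4.1.* Let $m_1$ be the largest integer allowed by (5). In (a), take $m=m_1$. In (b), take the largest $m$ allowed by (5). If $\varepsilon_n$ is small enough, then (5) holds and $m\ge m_1=\Theta(\varepsilon^{-1/2})$. In (b), $m=\Theta((\varepsilon\eta)^{-1/2})$.

Suppose an algorithm succeeds with probability $2/3$ using $Q$ queries. Simulate it on $A_g$, and then read the at most $3^{n-1}$ labels indicated by Lemma 6.3. Repeat until a completely labeled set is found. This reads $O(Q\log m+1)$ labels in expectation. Lemma 6.1 gives
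$$Q=\Omega\big(m_1m^{n-3}/\log m\big),$$
which is the claimed bound in both cases. □

*Proof of Theorem 4.2.* Chen and Deng [2009] prove that finding a completely labeled set is PPAD-hard for proper labelings of $[m]^2$ given by circuits, with $m$ in binary. (Their boundary coloring is proper after reflecting the axes and renaming the colors.) For labelings given by circuits, Lemma 6.4 provides polynomial-time linear optimization over $A_g$. Its vertices have bit length $O(\log m)$, so polynomial-time strong separation follows [Grötschel et al., 1988, Theorem 6.4.9].

For (a), take $m_1=m$. Then (5) allows a constant $\eta$ and an $\varepsilon$ with $O(\log m)$ bits. Lemma 6.3 decodes any solution.

For (b), extend a planar labeling $g$ to $[8]\times[m]^2$. Give $(r_1,r')$ the label $1$ if $r_1=8$, and the label $1+g(r')$ otherwise. This labeling is proper, and any completely labeled set yields one for $g$. With $m_1=8$, condition (5) allows a constant $\varepsilon$ and $\eta=0$. □

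# Part III. A Matching Algorithm

## 8. Intermezzo

The algorithm departs from an exhaustive Sperner search in three ways. First, a concave transformation of utilities lets one query serve all weights within a distance of order $\sqrt\varepsilon$ in the weak case. Second, bisection saves one dimension. Third, for Pareto efficiency, the agents are compared by the prices of their bundles, which keeps every weight at least $\eta/4$.

I call the two parts of Theorem 4.1 the **weak case** and the **Pareto case**, and treat them together.

## 9. Finding Envy-Free and Efficient Allocations

### 9.1 The transformed welfare problem

Let $\varphi(u)=u-u^2/4$ on $[0,1]$, extended affinely with matching slopes. It is concave, and its slope lies in $[\frac12,1]$. Set
$$V_i=\varphi\circ U_i,\qquad W_\lambda(a)=\sum_i\lambda_iV_i(a_i).$$
The **loss** of $a$ at $\lambda$ is $\max_AW_\lambda-W_\lambda(a)$.

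**Lemma 9.1.** *If $\mu$ is strictly positive and $a$ maximizes $W_\mu$ over $A$, then the loss of $a$ at $\lambda$ is at most $2\sum_i(\lambda_i-\mu_i)^2/\mu_i$.*

*Proof.* Take $b\in A$, and let $d_i=U_i(b_i)-U_i(a_i)$. By concavity of $U_i$ and the form of $\varphi$,
$$W_\mu(a)\ge W_\mu\Big(\frac{a+b}2\Big)\ge\frac{W_\mu(a)+W_\mu(b)}2+\frac1{16}\sum_i\mu_id_i^2 .$$
Consequently,
$$W_\lambda(b)-W_\lambda(a)\le\sum_i\Big(|\lambda_i-\mu_i|\,|d_i|-\frac{\mu_id_i^2}8\Big).$$
Maximizing each term over $d_i$ gives the bound. □

### 9.2 A continuous family of nearly efficient allocations

Let
$$\Sigma=\{z\in[0,1]^n:\ \min_iz_i=0,\ \max_iz_i=1\}.$$
This is an $(n-2)$-sphere, made of the cubes $\Sigma_{ij}=\{z\in\Sigma:z_i=0,\ z_j=1\}$. For $z\in\Sigma$ and $t\in[0,1]$, define weights
$$\lambda_i(z,t)=\max\{z_i^2,t\}.$$
The largest weight is $1$ and the smallest is $t$.

Let $\sigma$ be the largest power of two with $100n\sigma^2\le\varepsilon/2$. The mesh $h$ and the **levels** of $t$ are as follows.

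- *Weak case.* Take $h=\sigma$ and $t\in[0,1]$, with levels $0,h^2,(2h)^2,\dots,1$. Put $\omega=1$.
- *Pareto case.* Take $t\in[\tau,1]$, where $\tau=\eta/4$, with levels $\tau,(1+\sigma)\tau,(1+\sigma)^2\tau,\dots$, truncated at $1$. Let $h$ be the largest power of two with $h\le\sigma\sqrt\tau$. Put $\omega=t$.

The grid of mesh $h$ on $\Sigma$, together with the levels, divides the parameter space into boxes. Call their corners **nodes**. To query a node $(z',t')$ means to maximize $W_\mu$ for $\mu=\lambda(z',t')+h^2\mathbf 1$. Nodes with the same $\mu$ share one answer. For the analysis, fix an answer at every node, including those never queried.

Let $\bar a(z,t)$ be the multilinear interpolation of these answers. Let $M$ be the doubly stochastic matrix that maximizes
$$W_{\lambda(z,t)}(M\bar a)-h^2\|M\|_F^2,\qquad\text{where }(M\bar a)_i=\sum_jM_{ij}\bar a_j .$$
Set $a(z,t)=M\bar a$. This is Vakarova's symmetric regularization, applied only to reassignments of known bundles, so it uses no query. The allocation is feasible by the Birkhoff–von Neumann theorem. It is continuous in $(z,t)$ by Berge's theorem, since the maximizer is unique.

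**Lemma 9.2.** *The allocation $a(z,t)$ is weakly $\varepsilon$-efficient in the weak case and $\varepsilon$-Pareto efficient in the Pareto case. No permutation of its bundles raises $W_{\lambda(z,t)}$.*

*Proof.* Write $\lambda=\lambda(z,t)$. Let $(z',t')$ be a corner of a box containing $(z,t)$, with weights $\mu$. Then
$$|\lambda_i-\mu_i|\le2hz_i'+2h^2+|t-t'|,\qquad\sqrt{\mu_i}\ge\max\{z_i',h,\sqrt{t'}\}.$$
In the weak case, $|t-t'|\le2h\sqrt{t'}+h^2$. In the Pareto case, $|t-t'|\le\sigma\sqrt{tt'}$. In both, $h\le\sigma\sqrt\omega$, and so
$$|\lambda_i-\mu_i|/\sqrt{\mu_i}\le7\sigma\sqrt\omega .$$
By Lemma 9.1 and concavity, $\bar a$ has loss at most $98n\sigma^2\omega$ at $\lambda$. Comparing $M$ with the identity shows that the reassignment adds at most $nh^2$. The total loss is at most $\varepsilon\omega/2$.

An improvement that violates the relevant notion of efficiency would raise $W_\lambda$ by more than $\varepsilon\omega/2$, so none exists. For the last claim, permuting the rows of $M$ leaves $\|M\|_F$ unchanged. □

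### 9.3 Scores

**Lemma 9.3.** *There are an interval $I=[t_0,1]$ and a continuous map $s:\Sigma\times I\to\mathbb R^n$, whose value at $(z,t)$ is determined by $z$, $t$, and $a(z,\max\{t,0\})$, with the following properties.*

1. *If all coordinates of $s(z,t)$ are equal, then $t\ge0$, and $a(z,t)$ is envy-free in the weak case and $\eta$-envy-free in the Pareto case.*
2. *At $t=1$, the map is constant.*
3. *At $t=t_0$, no agent with $z_i=0$ has the highest score $s_i$.*

*Proof.* Write $a=a(z,t)$. Give the edge from $i$ to $j$ the length
$$E_{ij}=\lambda_i\big(V_i(a_j)-V_i(a_i)\big).$$
By Lemma 9.2, no cycle has positive length. Property 2 will hold because $a$ and $\lambda$ do not depend on $z$ at $t=1$.

*Weak case.* I use the argument of the Lucky Lemma. An agent with positive weight cannot envy one with zero weight, since they would form a positive cycle. Envy among agents with positive weight is acyclic. Hence some agent with positive weight is envy-free.

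For $t\ge0$, let $s_i=\min_j(U_i(a_i)-U_i(a_j))$. The largest score is zero, so equal scores imply envy-freeness. Take $t_0=-1$, and set $s(z,t)=s(z,0)-tz$ for $t<0$. There, some agent has a positive score, while every agent with $z_i=0$ has a nonpositive one. This gives properties 1 and 3.

*Pareto case.* Take $t_0=\tau$. Let $p_j$ be the greatest length of a simple path ending at $j$, allowing the empty path. Subtract a common constant so that $\min_jp_j=0$. These prices are continuous, and the absence of positive cycles gives $E_{ij}\le p_j-p_i$. Taking $j$ with $p_j=0$ shows that $p_i\le-E_{ij}\le\lambda_i$. Define
$$s_i=p_i+\frac\eta2\lambda_i .$$
If the scores are equal, then $E_{ij}\le\frac\eta2(\lambda_i-\lambda_j)\le\frac\eta2\lambda_i$. Envy is thus at most $\eta/2$ in terms of $V_i$, and at most $\eta$ in terms of $U_i$. At $t=\tau$, an agent with $z_i=0$ has $s_i\le(1+\eta/2)\tau<\eta/2$. An agent with $z_j=1$ has $s_j\ge\eta/2$. □

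### 9.4 The search

Let $\Phi$ be the orthogonal projection of $s$ onto $\mathbf 1^\perp\cong\mathbb R^{n-1}$. By Lemmas 9.2 and 9.3, any zero of $\Phi$ solves the problem.

A **column** is a set $C\times I$, where $C$ is a dyadic subcube of some $\Sigma_{ij}$ with side at least $h$. Its **wall** is $\partial C\times I$. Querying the nodes on the wall determines $\Phi$ there.

Suppose $\Phi$ has no zero on the wall. By properties 2 and 3, it has none on the top or bottom of the column either. The **parity** of the column is the degree modulo two of $\Phi/\|\Phi\|$ on its boundary. Parities add under subdivision, and an odd column contains a zero.

**Lemma 9.4.** *The parity of a column is determined by the values of $\Phi$ on its wall. If $\Phi$ has no zero on the walls of the columns $\Sigma_{ij}\times I$, then one of these columns is odd.*

*Proof.* The top of a column carries a constant value, which also appears on the wall. If $C\subseteq\Sigma_{ij}$, then on the bottom $\Phi$ takes values in
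$$\{u\in\mathbf 1^\perp:\ u_i<\max_ku_k\}.$$
This set excludes zero and is star-shaped about $\mathbf 1/n-e_i$. Any two maps of the bottom into it that agree on the boundary are therefore homotopic relative to the boundary. This proves the first claim.

For the second, add the parities of the columns $\Sigma_{ij}\times I$. Each piece of wall occurs twice and cancels. The top sphere contributes zero. On the bottom sphere, consider the homotopy $(1-\beta)s+\beta z$ for $\beta\in[0,1]$. By property 3, an agent with the highest score exceeds an agent with $z_i=0$ in both $s$ and $z$. So the projection of the homotopy onto $\mathbf 1^\perp$ never vanishes. At $\beta=1$, its normalization is a homeomorphism from $\Sigma$ onto the unit sphere of $\mathbf 1^\perp$, which has odd degree. □

**Algorithm 1.**

1. Query the walls of the columns $\Sigma_{ij}\times I$, and select an odd column.
2. While the selected base has side greater than $h$, halve it in every direction. Query the walls of the resulting columns, and select an odd one.
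3. Find a zero of $\Phi$ in the final column, and return the allocation there.

If a zero appears on a queried wall at any point, return the allocation there instead.

*Proof of the upper bounds in Theorem 4.1.* Lemma 9.4 justifies steps 1 and 2. All nodes of the final column lie on its wall, so step 3 needs no further query.

Let $J$ be the number of levels. A column with base of side $2^{-k}$ has $O(J(2^{-k}/h)^{n-3})$ nodes on its wall. Summing over $k$ gives $O(Jh^{-(n-3)})$ queries for $n\ge4$, and $O(J\log\frac1h)$ for $n=3$.

In the weak case, $J$ and $1/h$ are both $O(\varepsilon^{-1/2})$. In the Pareto case, $J=O(\varepsilon^{-1/2}\log\frac1\eta)$ and $1/h=O((\varepsilon\eta)^{-1/2})$. Substituting gives the stated bounds. □

## 10. Conclusion

On general permutation-invariant feasible sets, any method of finding fair and efficient allocations must also solve Sperner's problem. For a fixed number of agents, the size of that problem determines the query exponents under both notions of efficiency.

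The results leave logarithmic gaps. They also do not bound the computation between queries, or charge for evaluating nonlinear utilities. If those evaluations are counted, the lower bounds still hold, but I do not prove that they remain tight.

## A. Appendix A: Sperner's problem in a thin box

This appendix proves Lemma 6.1. Let $\nu=n-1\ge2$. I use the following consequence of Chen and Teng [2007, Theorems 2.6 and 3.1].

**Theorem A.1.** *Consider directed subgraphs of the grid $\{0,\dots,L-1\}^\nu$ that consist of one simple path with known start and possibly some cycles, all vertex-disjoint. A probe returns the predecessor and successor of a vertex. For fixed $\nu\ge2$ and large $L$, every randomized algorithm that finds the end of the path uses $\Omega(L^{\nu-1})$ expected probes on some such graph.*

I route such a graph through a thin box, turn it into a vector field, and read labels from the field.

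### A.1 Routing

Let $L=q^{\nu-2}b$, for positive integers $q,b$ chosen below. Let
$$H=\{1,\dots,b\}\times\{0,\dots,qL-1\}^{\nu-1}.$$
There are $q^{\nu-2}$ vectors in $\{0,\dots,q-1\}^{\nu-1}$ whose coordinate sum is divisible by $q$. Each is determined by any $\nu-2$ of its coordinates. List them as $u^0,u^1,\dots$, so that their first $\nu-2$ coordinates trace a Hamiltonian path of the grid $\{0,\dots,q-1\}^{\nu-2}$. For $\nu=2$, the list has the single entry $0$.

Write a vertex of the original grid as $(r_1,r')$, with $r_1=q^{\nu-2}(t-1)+j$ and $0\le j<q^{\nu-2}$. Map it to $(t,\,qr'+u^j)\in H$, reading the list backward when $t$ is even. This map is injective. Route the edges as follows.

- An edge that changes $r'$ becomes a straight segment of length $q$. The line containing it determines $t$ and $j$, so these segments are edge-disjoint.
- An edge that changes $t$ becomes a single edge of $H$.
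- Any other edge becomes one step of the Hamiltonian path, followed by a segment parallel to the last axis. These routes are edge-disjoint from one another.

Each edge of $H$ lies on at most two routes. Add a known simple path from the origin, through $(1,0,\dots,0)$ and then within $H$, to the image of the start.

Send one unit along this path and along the route of every directed edge of the hidden graph. The result is an integer flow of absolute value at most three on each edge. Net outflow is $1$ at the origin, $-1$ at the image of the end, and $0$ elsewhere. Two probes determine the flow on any edge.

### A.2 A vector field

The next step is a discrete form of Pontryagin's construction. It uses Hopf's theorem: a map from the boundary of a $\nu$-cube to $\mathbb R^\nu\setminus\{0\}$ with degree zero extends over the cube without zeros [Milnor, 1965].

Let $\chi(t)$ be $2t$ truncated to $[-1,1]$, and let $\psi(t)=\min\{1,1-\chi(t)\}$. Define
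$$\Psi_0(\xi)=\big(\chi(\xi_1),\ \psi(\xi_1)\chi(\xi_2),\ \dots,\ \psi(\xi_1)\chi(\xi_\nu)\big).$$
Tile $\mathbb R^\nu$ by unit cubes centered at integer points. The field $\Psi_0$ equals $e_1$ where $\xi_1\ge\frac12$. Its sup norm is at least $\frac12$ outside the interior of the cube at the origin. On the boundary of that cube it has degree one, because $\Psi_0(\xi)\cdot\xi>0$.

For each axis and each $j\in\{-3,\dots,3\}$, fix a continuous map of degree $j$ from a face normal to that axis into the unit sphere, equal to $e_1$ on the boundary of the face. Every face crossed by nonzero flow lies in $\{\xi_1\ge\frac12\}$. On each such face, replace $\Psi_0$ by the map that contributes minus the outflow to the boundary degree of either adjacent cube.

Every cube centered in $H\cup\{0\}$ now has boundary degree zero, except the **terminal** cube at the image of the end. Extend the field without zeros over the former cubes, and continuously over the terminal cube. Only finitely many boundary patterns occur, so fix one extension for each in advance. Keep $\Psi_0$ elsewhere, and call the result $\Psi$.

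Each value of $\Psi$ is determined by $O(1)$ probes. By finiteness, there are $\alpha>0$ and a positive integer $K$, depending only on $\nu$, with two properties:

- $\|\Psi\|_\infty\ge\alpha$ on every nonterminal cube;
- $\|\Psi(\xi)-\Psi(\xi')\|_\infty<\alpha$ whenever $\|\xi-\xi'\|_\infty\le1/K$.

### A.3 Labels

Assume $m_1\ge4K$, and choose
$$b=\lfloor m_1/(4K)\rfloor,\qquad q=\lfloor(m/m_1)^{1/(\nu-1)}\rfloor .$$
Then $qL=q^{\nu-1}b\le m/(4K)$. For $r\in B$, let $\xi(r)_k=-1+(r_k-1)/K$. Define $g(r)$ as the least $k$ with $\Psi_k(\xi(r))>0$, and as $n$ if there is none.

By the choice of $b$ and $q$, boundary points of $B$ are sent outside the modified cubes, where $\Psi=\Psi_0$. If $r_k=1$, the $k$th coordinate of $\Psi_0$ is nonpositive. If $r_k=m_k$, its first or its $k$th coordinate is positive. Thus $g$ is proper.

Take a completely labeled set. At the point labeled $n$, all coordinates of $\Psi$ are nonpositive. Comparison with the point labeled $k$ shows that the $k$th coordinate exceeds $-\alpha$. The point labeled $n$ therefore lies in the terminal cube and in no other, which identifies the end of the path.

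Each label costs $O(1)$ probes, so Theorem A.1 gives a lower bound of
$$\Omega(L^{\nu-1})=\Omega\big((m/m_1)^{\nu-2}\,m_1^{\nu-1}\big)=\Omega(m_1m^{n-3}).\qquad\square$$

## B. Appendix B: Concave programs from linear programs

This appendix proves Lemma 6.5, by running the classical cutting-plane method on a finite list of dual solutions.

For nonempty $T\subseteq P$, define the convex function
$$G_T(y)=\max_{x\in T}\,y\cdot x+F^*(y),\qquad F^*(y)=\max_{a\in\operatorname{co}P}\big(F(a)-y\cdot a\big).$$
Then $G_T(y)\ge\max_{\operatorname{co}T}F$ for all $y$. Equality holds when $y$ is a supergradient of $F$ that certifies the optimality of a maximizer over $\operatorname{co}T$. Thus $\min G_T=\max_{\operatorname{co}T}F$. Let $y(T)$ be the minimizer of least Euclidean norm.

**A short list.** Fix $T$, and let $G^*=\min G_T$. Consider two families of convex sets, indexed by $x\in T$:
$$\{y:\ y\cdot x+F^*(y)<G^*\},\qquad\{y:\ y\cdot x+F^*(y)\le G^*,\ \|y\|<\|y(T)\|\}.$$
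Each family has empty intersection. By Helly's theorem, at most $D+1$ members of each already have empty intersection. Their indices form a set $T'\subseteq T$ with $|T'|\le2D+2$ and $y(T')=y(T)$. Hence the list of all the points $y(T)$ has at most $|P|^{2D+2}$ entries. It does not depend on $S$.

**Cutting.** By the centerpoint theorem, there is a point $y$ such that every closed halfspace containing $y$ contains at least a fraction $1/(D+1)$ of the remaining list. Call the oracle at $y$, obtaining $x\in S$. If $a$ attains $F^*(y)$, then $x-a$ is a subgradient of $G_S$ at $y$. Delete every entry $y'$ with $(x-a)\cdot(y'-y)\ge0$. Each deleted entry has $G_S(y')\ge G_S(y)$.

After $O(\log|P|)$ rounds, the list is empty. It contained a minimizer of $G_S$, so $\min G_S$ is attained at one of the points where the oracle was called.

**Recovering the allocation.** Let $S'\subseteq S$ be the set of oracle answers. At every point where the oracle was called, $G_{S'}$ has the same value as $G_S$, and the vector used for the cut is also a subgradient of $G_{S'}$. The preceding argument therefore gives $\min G_{S'}=\min G_S$. Hence a maximizer of $F$ over the known polytope $\operatorname{co}S'$ also maximizes $F$ over $\operatorname{co}S$. □
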